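# Existence and Nonexistence of Convergence Rates for Two Double-Inertial Projection Algorithms on Radial Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Hammad, ur Rehman, and Gaba proved strong convergence of shrinking projection and CQ algorithms with two inertial terms. We ask whether these algorithms have an asymptotic rate, that is, whether the $n$th root of the error converges. We answer this for constant parameters and radial problems, in which the forward-backward map acts linearly on the ray from the solution through the starting point. Such problems occur in the authors' own test example. With one inertial term, the rate always exists. With two, the error ratios can follow the logistic map exactly. For every radial problem, almost every choice of the two inertial parameters and the relaxation parameter makes the ratios either asymptotically periodic or equidistributed with respect to a density, and both cases have positive measure. The parameters with no rate form a null set of full Hausdorff dimension three.

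## 1. Introduction

Let $Y$ be a real Hilbert space, let $A:Y\to Y$ be $\eta$-inverse strongly monotone, and let $B:Y\to2^Y$ be maximal monotone. Suppose that $\Omega=(A+B)^{-1}(0)\ne\emptyset$. For $0<\tau<2\eta$, the forward-backward map

$$S=(I+\tau B)^{-1}(I-\tau A)\tag{1}$$

is averaged, and its fixed point set is $\Omega$. The split convex feasibility problem (SCFP) is a special case.

Strong convergence can be enforced by projecting the starting point onto outer approximations of $\Omega$. This idea of Haugazeau [1] underlies the CQ method of Nakajo and Takahashi [2] and the shrinking projection method of Takahashi et al. [3]. In 2017, Dong et al. [4] added one inertial term to the CQ method for (1).

In 2021, Hammad et al. [5] combined both methods with the two extrapolations of [6]. With constant parameters, their step is

$$\begin{cases}\omega_n=\kappa_n+\alpha(\kappa_n-\kappa_{n-1}),\\ \upsilon_n=\kappa_n+\beta(\kappa_n-\kappa_{n-1}),\\ \mu_n=(1-\gamma)\omega_n+\gamma S\upsilon_n,\end{cases}\tag{2}$$

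followed by a projection. They obtained $\kappa_n\to\Theta=P_\Omega\kappa_1$ for all $\alpha,\beta\in\mathbb R$ and $\gamma\in(0,1]$, and compared speeds by counting iterations. Their theorems do not distinguish one inertial term from two. This suggests a question: *what does the second term do to the error, and does the rate*

$$\rho=\lim_{n\to\infty}\|\kappa_n-\Theta\|^{1/n}\tag{3}$$

*exist?*

For every radial problem (Definition 7), with its stepsize fixed, we prove the following.

- With one inertial term, the error ratios converge or are eventually periodic (Theorem 10).
- With two terms, every logistic map with parameter in $(2,4)$ occurs as the exact law of the ratios, up to a Möbius change of variable (Theorem 14).
- For almost every $(\alpha,\beta,\gamma)$, the ratios are asymptotically periodic or equidistributed with respect to a density, so (3) exists (Theorem 15).
- Both cases have positive measure, and (3) fails on a set of Hausdorff dimension three. If the effective stepsize is close enough to its upper limit, this already happens for arbitrarily small positive $\alpha,\beta$ (Theorem 16).

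For inertial methods without the outer projection, Maulén et al. [7] give linear upper bounds, and Poon and Liang [8] study the geometry of trajectories. The idea of rescaling a convergent algorithm and reading its rate as an ergodic average is taken from Pronzato, Wynn, and Zhigljavsky [9]; see also [10]. The closest nonexistence result we know is [11]. There, the root limit for GMRES(1) fails on a dense $G_\delta$ set of initial directions, through very close approaches to termination. In our examples the ratios stay in a compact subset of $(0,1)$. We also classify almost every parameter and determine the dimension of the exceptional set.

The "regular or stochastic" dichotomy for interval maps is due to Lyubich [12], Avila, Lyubich, and de Melo [13], and Avila and Moreira [14]. It concerns almost every orbit, whereas the algorithm follows one prescribed orbit. We bridge this gap by showing that $(\alpha,\beta,\gamma)$ are, almost everywhere, local coordinates for a quadratic rational map together with a freely moving initial point.

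## 2. Preliminaries

We write $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$, and $\dim$ denotes Hausdorff dimension. A *lap* of an interval map is a maximal interval of monotonicity. A unimodal map $p$ with critical point $0$ is *Collet-Eckmann* (CE) if $|(p^n)'(p(0))|$ grows exponentially.

**Lemma 1** (see [5]). *Algorithms 1 and 2 below are well defined, their sets $K_n$ contain $\Omega$, and $\kappa_n\to\Theta$.*

**Lemma 2** (see [15, 16]). *Let $G$ be an analytic self-map of a compact interval with negative Schwarzian derivative.*

*(i) Every nonrepelling cycle attracts a critical point or an endpoint.*

*(ii) Suppose that the interval is $[-1,1]$, the only critical point is $0$, $G(0)=-1$, $G(\pm1)=1$, and $G'(1)>1$. Then $G$ has an absolutely continuous invariant probability. Each lap of $G^k$ is mapped onto $[-1,1]$, and the maximal length of a lap tends to zero. On each compact subinterval of $(-1,1)$, the inverse branches of $G^k$ have distortion bounded independently of $k$.*

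**Lemma 3** (see [17]). *For a nonconstant analytic self-map of a compact interval, almost every orbit converges to a cycle or accumulates at a critical point.*

**Lemma 4** (see [18] and [14, Corollary C and Remark 1.1]). *Let $p_t$ be an analytic family, over an interval, of even unimodal maps of $[-1,1]$ with nondegenerate critical point, $p_t(-1)=-1$, and $p_t'(-1)>1$. Suppose that two members have different kneading sequences and that, for each member, every nonrepelling cycle attracts the critical point. Then, for almost every $t$, one of the following holds:*

*(a) the critical point tends to a hyperbolic attracting cycle, and almost every orbit converges to a cycle;*

*(b) $p_t$ is CE, and almost every orbit is equidistributed with respect to an absolutely continuous probability.*

Here [18] supplies the density of hyperbolic parameters that is assumed in [14].

**Lemma 5** (Jakobson's theorem in the form of [19]). *Let $p_t$ be an analytic family of self-maps of a compact interval whose only critical point $0$ is interior and nondegenerate. Suppose that $p=p_{t_0}$ is CE, all its cycles are repelling, and*

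$$\sum_{j\ge0}\frac{(\partial_tp_t)|_{t=t_0}(p^j(0))}{(p^j)'(p(0))}\ne0.\tag{4}$$

*Then $t_0$ is a Lebesgue density point of CE parameters.*

**Lemma 6** (see [20–23]). *Let $\phi_1,\dots,\phi_l$ be analytic diffeomorphisms of a compact interval onto disjoint subintervals, with $\max|\phi_i'|<1$. Let $\Gamma$ be their attractor.*

*(i) If $\sum_i(\min|\phi_i'|)^s>1$, then $\dim\Gamma>s$.*

*(ii) Suppose that a Hölder function takes different values at the fixed points of two of the $\phi_i$. Then its Birkhoff averages under the expanding map with branches $\phi_i^{-1}$ diverge on a subset of $\Gamma$ of dimension $\dim\Gamma$.*

*(iii) If the sections of $E\subset\mathbb R^2\times\mathbb R$ over all points of a nonempty open set have dimension greater than $s$, then $\dim E\ge2+s$.*

**Definition 7.** The problem, together with its stepsize and starting points, is *radial with effective stepsize* $\sigma\in(0,2)$ if $\kappa_0=\kappa_1=\Theta+du$, where $d>0$ and $\|u\|=1$, and

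$$S(\Theta+tu)=\Theta+(1-\sigma)tu\qquad\text{for all }t\ge0.\tag{5}$$

**Definition 8.** Put $e_n=\|\kappa_n-\Theta\|$ and $q_n=e_n/e_{n-1}$. The triple $(\alpha,\beta,\gamma)$ is

(i) *regular* if, for some $k\ge1$, each subsequence $(q_{j+kn})_n$ has a positive limit;

(ii) *stochastic* if $\inf q_n>0$ and $(q_n)$ is equidistributed with respect to an absolutely continuous probability.

Since $e_n=e_0q_1\cdots q_n$, the rate (3) exists in both cases.

## 3. Convergence Rate Results

With (2), define

$$H_n=\{p\in Y:\|\mu_n-p\|^2\le(1-\gamma)\|\omega_n-p\|^2+\gamma\|\upsilon_n-p\|^2\},$$

$$Q_n=\{p\in Y:\langle p-\kappa_n,\kappa_1-\kappa_n\rangle\le0\}.$$

Expanding the right side in $H_n$ gives the inequality used in [5]. Put $K_0=Y$.

> **Algorithm 1** (shrinking projection). Set $K_n=K_{n-1}\cap H_n$ and $\kappa_{n+1}=P_{K_n}\kappa_1$.
>
> **Algorithm 2** (CQ). Set $K_n=Q_n\cap H_n$ and $\kappa_{n+1}=P_{K_n}\kappa_1$.

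Since $\kappa_n=P_{K_{n-1}}\kappa_1$, both algorithms satisfy

$$K_{n-1}\cap H_n\subset K_n\subset Q_n\cap H_n.\tag{6}$$

Throughout this section, a radial problem is fixed and $m=1-\sigma/2\in(0,1)$. Define

$$\begin{gathered}V(q)=(1+\beta)q-\beta,\qquad J=\{q>0:V(q)>0\},\\ N(q)=mV(q)^2+\frac{1-\gamma}{2\sigma}\big(\sigma V(q)-(\alpha-\beta)(1-q)\big)^2,\qquad f(q)=\frac{N(q)}{qV(q)}.\end{gathered}\tag{7}$$

For $q\in(0,1]$, let $F(q)=\min\{1,f(q)\}$ if $q\in J$, and $F(q)=1$ otherwise.

**Theorem 9.** *On a radial problem, both algorithms generate the same sequence $\kappa_n=\Theta+e_nu$, with $e_n>0$ and*

$$q_1=1,\qquad q_{n+1}=F(q_n).\tag{8}$$

*Moreover, $\limsup e_n^{1/n}<1$.*

*Proof.* We use induction in three steps.

*Step (i). The cut.* Put $r=\upsilon_n-S\upsilon_n$. The identity

$$\|\mu_n-p\|^2=(1-\gamma)\|\omega_n-p\|^2+\gamma\|S\upsilon_n-p\|^2-\gamma(1-\gamma)\|\omega_n-S\upsilon_n\|^2$$

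gives

$$H_n=\{p:2\langle r,p-\upsilon_n\rangle+\|r\|^2\le(1-\gamma)\|r+\omega_n-\upsilon_n\|^2\}.\tag{9}$$

*Step (ii). The projection.* Let $\kappa_n=\Theta+e_nu$ with $0<e_n\le d$. If $\kappa_n\in H_n$, then (6) and $\kappa_n=P_{Q_n}\kappa_1$ give $\kappa_{n+1}=\kappa_n$. Suppose instead that $H_n=\{p:\langle p-\Theta,u\rangle\le h\}$ with $0<h<e_n$. Then $P_{H_n}\kappa_1=\Theta+hu$ lies in $[\Theta,\kappa_n]\subset K_{n-1}$. By (6), it equals $\kappa_{n+1}$.

*Step (iii). The ratio.* If $\kappa_{n-1}$ and $\kappa_n$ lie on the ray, then $\upsilon_n=\Theta+tu$ with $t=e_{n-1}V(q_n)$.

If $t\le0$, monotonicity of $I-S$ and $S\Theta=\Theta$ give $\langle r,u\rangle\le0$. Since $\Theta\in H_n$, the whole ray lies in $H_n$, and $q_{n+1}=1$.

If $t>0$, then $r=\sigma tu$ and $\omega_n-\upsilon_n=-(\alpha-\beta)e_{n-1}(1-q_n)u$. Thus (9) becomes $\langle p-\Theta,u\rangle\le e_nf(q_n)$, where $f(q_n)>0$. Step (ii) gives (8).

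Finally, $F$ is continuous at $1$ and $F(1)=1-\gamma\sigma/2<1$. Hence $\sup_nq_nq_{n+1}<1$. ∎

If $\alpha=\beta$ or $\gamma=1$, only one inertial term acts.

**Theorem 10.** *If $\alpha=\beta$ or $\gamma=1$, every orbit of $F$ is eventually periodic or has a positive limit. In particular, on a radial problem the triple is regular.*

*Proof.* Here $f(q)=(1-\gamma\sigma/2)(1+\beta-\beta/q)$. An orbit that visits $1$ twice is eventually periodic. Any other orbit eventually stays in $J$ and follows $f$. It is then bounded below by $\beta/(1+\beta)$ if $\beta>0$, and by $1-\gamma\sigma/2$ if $\beta\le0$. Since $f$ is monotone, the even and odd subsequences converge. If their limits differ, $f$ is a Möbius map with a 2-cycle, hence an involution, and the orbit is eventually periodic. ∎

For the next three lemmas, triples satisfy $\alpha\ne\beta$ and $0<\gamma<1$. Then $N$ is a positive definite quadratic. So $f$ has degree two, has a pole at $0$, and has no zero in $\hat{\mathbb R}$. It tends to $+\infty$ at the left end of the interval $J$.

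Let $\mathcal O$ be the open set of triples for which $f$ has a critical point $c\in J$ with $f(c)<c<1$.

**Lemma 11.** *The map $f$ has at most one critical point in $J$, and such a point is its minimum on $J$. For a triple in $\mathcal O$, there is a unique fixed point $q_*\in J$ with $q_*<c$. Every other cycle of $f$ in $J$ has geometric mean greater than $q_*$.*

*Proof.* By (7), $qf(q)=N/V$ is an affine function plus a positive multiple of $W^2/V$, where $W$ is affine and not proportional to $V$. It is therefore strictly convex on $J$. Hence the sets $\{q\in J:f(q)\le t\}$ are intervals, and $f$ has no strict local maximum in $J$. Critical points of a map of degree two are simple, which proves the first assertion. The second follows because $f$ decreases from $+\infty$ to $f(c)<c$.

Put $\theta=-q_*f'(q_*)>0$. The tangent inequality for $qf(q)$ at $q_*$ reads

$$q\,(f(q)+\theta)\ge q_*(q+\theta),\qquad q\in J,$$

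with equality only at $q_*$. Multiply it around a cycle. ∎

We shall conjugate $f$ to the normal form

$$g(z)=g_{a,b}(z)=1+\frac{1-z^2}{D(z)},\qquad D(z)=a+bz^2,\qquad a+b>0.\tag{10}$$

Its critical points are $0$ and $\infty$, and its Schwarzian derivative is $-3/(2z^2)$. Also,

$$g(\pm1)=1,\qquad g'(1)=-\frac2{a+b},\qquad g(z)-z=\frac{(1-z)(bz^2+z+1+a)}{D(z)}.\tag{11}$$

For $a>0$, put $R=g(0)=1+1/a$ and

$$b_-(a)=\max_{0<t\le R}\frac{t-1-a}{t^2},\qquad b_0(a)=\frac{R^2-1-2a}{2R^2},\qquad b_+(a)=\frac{R^2-1-a}{R^2}.$$

If $b>b_-$, then $D>0$ on $[-R,R]$ and $g(z)>z$ on $[-R,0]$. Thus $g$ is a unimodal self-map of $[-R,R]$, and $g(R)<0$ exactly when $b<b_+$.

At $b=b_0$, we have $D>0$ on $[-R,R]$, and the critical orbit is

$$0\mapsto R\mapsto-1\mapsto1.\tag{12}$$

Then $g\ge-1$ on $[-R,-1]$ and $g\ge1$ on $[-1,0]$, so $g(z)>z$ on $[-R,0]$. Therefore $b_-<b_0<b_+$.

**Lemma 12.** *Fix $a>0$. For almost every $b\in(b_-,b_+)$, the map $g$ on $[-R,R]$ satisfies (a) or (b) of Lemma 4. Alternative (b) has positive measure in every neighborhood of $b_0$. At $b=b_0$, all cycles in $[-R,R]$ are repelling.*

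*Proof.* The endpoints $\pm R$ map into the critical orbit. By Lemma 2(i), every nonrepelling cycle attracts $0$. To apply Lemma 4, we attach a repelling fixed endpoint.

*Step (i). A linearizing coordinate.* Take an open interval $\Lambda$ with closure in $(b_-,b_+)$. Choose $R'>R$ such that, for $b\in\overline\Lambda$, the map $g$ has no pole on $[-R',R']$ and $g(z)>z$ on $[-R',0]$.

In $\Lambda\times(-R',0)$, identify $(b,z)$ with $(b,g(z))$ whenever $g(z)<0$. The quotient is an analytic circle bundle over $\Lambda$, with fundamental domains $[-R,g(-R)]$. It admits a smooth map to $\mathbb R/\mathbb Z$ that is an orientation-preserving diffeomorphism on each fiber. Analytic maps are dense in the strong $C^1$ topology [24, Theorem 2.5.1], so this map can be chosen analytic. Lifting, exponentiating, and normalizing gives an analytic function $\xi>0$ with

$$\partial_z\xi>0,\qquad \xi(b,-R)=1,\qquad \xi(b,g(z))=2\xi(b,z)\quad\text{when }g(z)<0.$$

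*Step (ii). The extension.* Use $\xi$ to glue $\Lambda\times(-\infty,1)$ to $\Lambda\times(-R',R')$ along $\Lambda\times(-R',-R)$. Glue a mirror copy on the right. The result is an analytic surface, fibered in lines over $\Lambda$, with a reflection extending $z\mapsto-z$. Extend $g$ by $\xi\mapsto2\xi$ on the left piece, where values in $[1,2)$ represent points of $[-R,g(-R))$. Extend it evenly on the right.

By the same approximation theorem, the surface carries an analytic function with positive derivative along the fibers. Take its odd part and divide by its value at the right-hand point $\xi=0$. In this coordinate, we obtain an analytic family of even unimodal maps of $[-1,1]$ that fix $-1$ with multiplier $2$. Every interior orbit enters the analytically embedded copy of $[-R,R]$.

For $b$ just below $b_+$, we have $g^4(0)=g(R)+O(g(R)^2)<0$, whereas $g^4(0)=1$ at $b_0$. So the kneading sequence is not constant when $\Lambda$ is large enough. Lemma 4 and an exhaustion of $(b_-,b_+)$ prove the first assertion.

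*Step (iii). The parameter $b_0$.* Here $a+b_0=(R+1)^2/(2R^2)<2$, so the fixed point $1$ is repelling. By (12), $g$ is CE and all its cycles are repelling. The function $\partial_bg=-z^2(1-z^2)/D(z)^2$ vanishes at $0$ and $\pm1$, but not at $R$. Thus (4) has exactly one nonzero term, and Lemma 5 applies. A CE map cannot satisfy (a), so the remaining assertion follows. ∎

For a triple in $\mathcal O$, let $c'\in\hat{\mathbb R}\setminus J$ be the second critical point of $f$. Let $\psi$ be the Möbius map sending $0,1,\infty$ to $c,q_*,c'$. Its inverse is decreasing on $J$. The map $\psi^{-1}\circ f\circ\psi$ is a Möbius function of $z^2$ that fixes $1$ with negative multiplier, so it has the form (10). This defines an analytic map

$$\Xi:\mathcal O\to\mathbb R^3,\qquad \Xi(\alpha,\beta,\gamma)=(a,b,x),\qquad x=\psi^{-1}(1)<0.$$

Put $y=\psi^{-1}(0)$ and $\bar y=g(y)$. Since $f(0)=\infty$,

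$$\psi(z)=\frac{(z-y)(x-\bar y)}{(z-\bar y)(x-y)},\tag{13}$$

with the usual convention at infinity. Define

$$E_1=1+b(y-1),\qquad E_0=a(y-1)-1,$$

$$M(a,b,x,y)=\frac{(x+y)(x-\bar y)D(y)E_1E_0}{(a+b)(x-y)^2(E_1y^2+E_0)}.\tag{14}$$

Conversely, call a real quadruple $(a,b,x,y)$ *admissible* if $a>0$, $b>b_-(a)$, $x<0$, and the following open conditions hold:

(A1) $g$ has no pole on $[x,R]$, $g(z)>z$ on $[x,0]$, and $g(R)>x$;

(A2) $D(y)\ne0$, $\bar y<x$, and either $y>R$ or $y<\bar y$;

(A3) $E_1E_0>0$ and $x\ne E_0/(E_1y)$.

**Lemma 13.** *(i) The preimage under $\Xi$ of a null subset of $\{x\ne-1\}$ is null.*

*(ii) An admissible quadruple with $M=m$ determines, continuously, a triple in $\mathcal O$ with $\Xi=(a,b,x)$ and*

$$q_n=\psi(g^{n-1}(x)),\qquad n\ge1,\tag{15}$$

*where $\psi$ is given by (13). The ratios $q_n$, $n\ge2$, lie in a compact subset of $(0,1)$.*

*Proof. Step (i). Recovering the stepsize.* Suppose that $\psi\circ g\circ\psi^{-1}=N/(qV)$, with $N$ quadratic, $V$ affine, and $V(1)=1$. The poles correspond to $z=\pm y$, so

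$$V(\psi(z))=\frac{(z+y)(x-\bar y)}{(z-\bar y)(x+y)}.\tag{16}$$

Direct calculation gives

$$g(z)-y=-\frac{E_1z^2+E_0}{D(z)},\qquad g(z)-\bar y=-\frac{(a+b)(z^2-y^2)}{D(z)D(y)}.\tag{17}$$

Consequently,

$$\frac N{V^2}(\psi(z))=\frac{\psi(z)\psi(g(z))}{V(\psi(z))}=\frac{(x+y)(x-\bar y)D(y)}{(a+b)(x-y)^2}\cdot\frac{E_1z^2+E_0}{(z+y)^2}.$$

The only finite critical value of this function is $M$, attained at $z=E_0/(E_1y)$. These formulas hold for all admissible quadruples and, for fixed $(a,b,x)$, for all but finitely many $y$.

On the other hand, in the variable $t=(1-q)/V(q)$, formula (7) reads

$$\frac N{V^2}=m+\frac{1-\gamma}{2\sigma}\big(\sigma-(\alpha-\beta)t\big)^2.\tag{18}$$

Its only finite critical value is $m$.

*Step (ii). Finite fibers.* Fix $(a,b,x)$ with $x<0$ and $x\ne-1$. The rational function $M(a,b,x,\cdot)$ has a pole at $y=1$, so $M=m$ has finitely many solutions. Each $y$ determines $f$, and hence the triple by (18). Thus $\Xi$ has finite fibers over $\{x\ne-1\}$. By the rank theorem, its Jacobian does not vanish on any open subset of that part of $\mathcal O$. Being analytic, it vanishes only on a null set there. This proves (i).

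*Step (iii). Realization.* For an admissible quadruple, $\psi$ is positive and decreasing on $[x,R]$ by (A2), and $g([x,R])\subset(x,R]$ by (A1). The map $f=\psi\circ g\circ\psi^{-1}$ has a pole at $0$ and satisfies $0<f(1)<1$. It has no zero in $\hat{\mathbb R}$ by (17) and (A3).

Hence $f=N/(qV)$ with $N$ a positive definite quadratic, $V$ affine, and $V(1)=1$. By Step (i) and (A3),

$$N/V^2=m+k(t-t_0)^2,\qquad k>0,\quad t_0\ne0.$$

Put

$$\beta=-V(0),\qquad \alpha-\beta=\sigma/t_0,\qquad 1-\gamma=2kt_0^2/\sigma.\tag{19}$$

The inequality $m+kt_0^2=f(1)<1$ gives $0<\gamma<1$, and (18) holds. The triple lies in $\mathcal O$, with $c=\psi(0)$ and $q_*=\psi(1)$. Since $\psi(g([x,R]))$ is a compact subset of $(0,1)$, the truncation in (8) never acts. This proves (ii). ∎

**Theorem 14.** *Fix a radial problem. Let $2<\lambda<4$, $\ell(w)=\lambda w(1-w)$, and $0<w_1<\min\{1/2,\ell^2(1/2)\}$. There are a triple $(\alpha,\beta,\gamma)$ and a Möbius map $\chi$ such that $q_n=\chi(\ell^{n-1}(w_1))$ for all $n\ge1$.*

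*Proof.* Take $a=2/(\lambda-2)>1$ and $b=0$. Then $R<1+a$, so $b>b_-$. The substitution $z=(1+a)(2w-1)$ conjugates $\ell$ to $g$. It sends $w_1$ to a point $x$ with $-(1+a)<x<\min\{0,g(R)\}$, so (A1) holds.

Let $y_0>R$ satisfy $g(y_0)=x$. Every $y>y_0$ gives an admissible quadruple, and

$$M=\frac{(x+y)(x-g(y))\,a(y-R)}{(x-y)^2\,(y^2+a(y-R))}.$$

This tends to $0$ as $y\downarrow y_0$ and to $1$ as $y\to\infty$. So $M-m$ changes sign at some $y>y_0$, and Lemma 13(ii) applies. ∎

The triples in this proof have $\beta<0$, which [5] allows.

**Theorem 15.** *For every radial problem, almost every $(\alpha,\beta,\gamma)\in\mathbb R^2\times(0,1]$ is regular or stochastic. In particular, the rate (3) exists almost everywhere.*

*Proof. Step (i). A null set.* Let $Z$ consist of the points $(a,b,x)$ with $a+b>0$ that have one of the following properties:

1. The $g$-orbit of $x$ neither converges to a cycle nor accumulates at $0$ or $\infty$.
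2. $a>0$ and $b=b_-(a)$.
3. $a>0$, $b_-<b<b_+$, and the orbit of $x$ enters $[-R,R]$, but it neither converges to a cycle nor is equidistributed with respect to an absolutely continuous probability.

Each $g$ maps $\hat{\mathbb R}$ onto a proper compact arc, so Lemma 3 applies to it. Preimages of null sets under $g$ are null. By Lemmas 3 and 12 and Fubini's theorem, the Borel set $Z$ is null.

*Step (ii). Reduction to $\mathcal O$.* Take a triple that is not regular. By Theorem 10, $\alpha\ne\beta$ and $\gamma<1$. The sequence $(q_n)$ never returns to $1$, so it is an $f$-orbit in the compact interval

$$L=\{q\in J:q\le1,\ f(q)\le1\}.$$

If an orbit eventually stays in a compact interval on which the map is continuous and monotone, its even and odd subsequences converge. Hence $f$ has a critical point $c$ in the interior of $L$. Moreover $f(c)<c$, since otherwise the orbit lies in $[c,1]$. Thus the triple belongs to $\mathcal O$. Also $x\ne-1$, since otherwise $q_2=q_*$.

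By Lemma 13(i), it suffices to show that the triple is stochastic whenever $(a,b,x)\notin Z$.

*Step (iii). Locating $(a,b)$.* The $g$-orbit of $x$ lies in the compact real interval $L'=\psi^{-1}(L)$. Since property 1 fails, it accumulates at $0$. Hence $f(c)\in L$, and $f(L)\subset[f(c),1]\subset L$. So $g$ maps $L'$ into itself. From $f(c)<q_*$ we get $g(0)>1$, that is, $a>0$. Since $[0,R]\subset L'$, we have $D>0$ on $[-R,R]$.

If $b\ge b_+$, the orbit eventually stays in $[0,R]$, where $g$ is monotone. This would make the triple regular.

If $b<b_-$, then (11) gives a fixed point $z_*\in(-R,0)$, and $g(R)=g(-R)<z_*$. The orbit accumulates at $g(R)$, so one of its terms lies below $z_*$. All later terms do too, because $g$ increases on $L'\cap(-\infty,0]$. This contradicts accumulation at $0$.

Since property 2 fails, $b_-<b<b_+$. Since property 3 fails, the triple is stochastic. ∎

**Theorem 16.** *For every radial problem, the following statements hold.*

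*(i) The regular triples and the stochastic triples both have positive Lebesgue measure.*

*(ii) The triples for which (3) does not exist form a set of Hausdorff dimension three. This remains true if the ratios $q_n$, $n\ge2$, are required to stay in a compact subset of $(0,1)$.*

*Moreover, for each $\varepsilon>0$ there is $\sigma_\varepsilon<2$ such that, if $\sigma>\sigma_\varepsilon$, both statements hold within the region $0<\beta<\alpha<\varepsilon$.*

*Proof.* At $\alpha=\beta=0$, the map $f$ equals the constant $\rho_0=1-\gamma\sigma/2$. For nearby triples, it is a contraction of $[\rho_0/2,1]$ into its interior. This settles the claims about regular triples. The rest of the proof has five steps.

*Step (i). Base points.* Call an admissible quadruple a *base point* if $b=b_0(a)$ and $M(a,b,x,\cdot)-m$ changes sign at $y$. The equation $b_0(a)=0$ is $2a^3=2a+1$, which has a root $a>1$. The proof of Theorem 14 therefore gives a base point for every $m$.

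For the last assertion, take $a=1/2$, $b=b_0(a)=7/18$, and $y=-5$. Then

$$g(z)=\frac{27-11z^2}{9+7z^2},\qquad \bar y=-\frac{31}{23},\qquad E_1=-\frac43,\qquad E_0=-4.\tag{20}$$

By (11), $g(z)>z$ for all $z<1$. Also $E_0/(E_1y)=-3/5$, so every $x\in(\bar y,-1)$ is admissible.

Near $(x,y)=(-31/23,-5)$, the function $M$ is $x-g(y)$ times a positive analytic function. As $x\downarrow\bar y$, it tends to $0$ from above, and $\partial_yM$ has a nonzero limit. Thus every small $m$ has a base point, with $x\to\bar y$ as $m\to0$. By (16) and (19),

$$\beta=-\frac{2y(x-\bar y)}{(y-\bar y)(x+y)},\qquad \alpha-\beta=\frac{\sigma V(\psi(-3/5))}{1-\psi(-3/5)}.$$

Both numbers are positive and tend to zero.

It now suffices to fix a base point and prove the remaining claims inside an arbitrary neighborhood $\mathcal W\subset\mathcal O$ of its triple. We may assume that $\Xi$ is Lipschitz on $\mathcal W$.

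*Step (ii). Boxes.* There are arbitrarily small boxes $U\times X\times[y_1,y_2]$ of admissible quadruples around the base point such that $M-m$ has opposite signs on the faces $y=y_1$ and $y=y_2$. Here $U\subset\mathbb R^2$ is open and $X$ is an open interval. If the box is small, the intermediate value theorem and Lemma 13(ii) show that every point of $U\times X$ is the image under $\Xi$ of a triple in $\mathcal W$ satisfying (15).

*Step (iii). Stochastic triples.* By (A1), every orbit starting in $X$ enters $[-R,R]$. Apply Lemma 12 for each $a$ near its base value. For a set of $(a,b,x)\in U\times X$ of positive measure, the orbit of $x$ is equidistributed with respect to an absolutely continuous probability. Lipschitz maps of $\mathbb R^3$ send null sets to null sets, so the stochastic triples in $\mathcal W$ have positive measure.

*Step (iv). A large Cantor set.* Fix $s\in(0,1)$. At the base point, $G=g^2$ satisfies Lemma 2(ii) on $[-1,1]$. Put $\varphi=\log\psi+\log\psi\circ g$.

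For each $j$, the map $G$ has a cycle in $(-1,1)$ that visits $[0,1]$ for $j$ consecutive steps and then $[-1,0]$ once. Since laps shrink, the averages of $\varphi$ on these cycles tend to $\varphi(1)=2\log q_*$. Each average exceeds this value by Lemma 11. Hence two of the cycles have different averages.

Let $\nu$ be an absolutely continuous invariant probability of $G$. Choose a compact interval $I_0\subset(-1,1)$ containing both cycles, with $\nu(I_0)>3/4$. Choose a compact interval $I_1\subset(-1,1)$ containing $I_0$ in its interior. Let $k$ be a large common multiple of the two periods, and let $\phi_i$ be the inverse branches of $G^k$ whose laps meet $I_0$.

For large $k$, the intervals $\phi_i(I_1)$ are disjoint and lie in the interior of $I_1$. They cover $I_0\cap G^{-k}(I_0)$, which has $\nu$-measure greater than $1/2$. By absolute continuity, their total length is bounded below independently of $k$. By bounded distortion, $\sum_i\min_{I_1}|\phi_i'|$ is also bounded below, while $\max_i\max_{I_1}|\phi_i'|\to0$. We can therefore fix $k$ such that the $\phi_i$ are contractions and

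$$\sum_i\big(\min_{I_1}|\phi_i'|\big)^s>1.$$

The function $\sum_{j<2k}\log\psi\circ g^j$ takes different values at the fixed points of two of these branches.

These properties of finitely many branches persist under small changes of the quadruple. Choose the box in Step (ii) so that they hold throughout it.

At the base point, some iterate of $X$ contains a nondegenerate subinterval of $[-1,1]$, by (A1) and (12). That subinterval contains a lap of an iterate of $G$. So $g^l(X)\supset[-1,1]$ for some $l$. Shrink $U$ so that $g^l(X)\supset I_1$ for all $(a,b)\in U$.

*Step (v). Divergent averages.* Fix $(a,b)\in U$, and let $\Gamma$ be the attractor of the corresponding branches. Choose $x_*\in X$ with $g^l(x_*)\in\Gamma$ and $(g^l)'(x_*)\ne0$. Choose $y_*\in(y_1,y_2)$ at which $M(a,b,x_*,\cdot)-m$ changes sign. Let $\psi_*$ be the resulting map (13).

For $\delta>0$, let $\Gamma_\delta$ be the set of $z\in\Gamma$ for which the upper and lower limits of

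$$\frac1n\sum_{j<n}\log\psi_*(g^j(z))$$

differ by more than $\delta$. By Lemma 6(i), (ii) and countable stability of dimension, $\dim\Gamma_\delta>s$ for some $\delta$. Every $\phi_i$ maps $\Gamma_\delta$ into itself. Hence its intersection with any neighborhood of $g^l(x_*)$ also has dimension greater than $s$.

For $x$ close to $x_*$, the equation $M=m$ has a root close to $y_*$. The corresponding $\psi$ satisfies $|\log\psi-\log\psi_*|<\delta/3$ on the invariant interval $[g(R),R]$. If also $g^l(x)\in\Gamma_\delta$, then (15) shows that $n^{-1}\log e_n$ diverges. Such $x$ form a set of dimension greater than $s$.

Let $E\subset\mathcal W$ be the set of triples with no rate whose ratios, for $n\ge2$, stay in a compact subset of $(0,1)$. Lemma 6(iii) gives

$$\dim E\ge\dim\Xi(E)\ge2+s.$$

Letting $s\to1$ completes the proof. ∎

## 4. Application to the Split Convex Feasibility Problem

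Let $T:Y\to Y_2$ be a nonzero bounded linear operator between Hilbert spaces, and let $C\subset Y$ and $Q\subset Y_2$ be closed and convex. The SCFP asks for a point of $\Omega=C\cap T^{-1}(Q)$, which we assume nonempty. Here

$$S=P_C\big(I-\tau T^*(I-P_Q)T\big),\qquad0<\tau<2/\|T\|^2.$$

**Corollary 17.** *Let $\kappa_0=\kappa_1\notin\Omega$. Theorems 9, 10, and 14–16 apply in each of the following cases:*

*(i) $C=Y$, $T=I$, and $Q$ is arbitrary, with $\sigma=\tau$;*

*(ii) $C=Y$, $T$ is arbitrary, and $Q$ is a half-space with unit outer normal $\zeta$, with $\sigma=\tau\|T^*\zeta\|^2$.*

*Proof.* In (i), $P_Q(\Theta+tu)=\Theta$ for $t\ge0$. In (ii), $u=T^*\zeta/\|T^*\zeta\|$ and

$$Sp=p-\sigma\max\{0,\langle p-\Theta,u\rangle\}\,u.\tag{21}$$

In both cases, (5) follows. ∎

The map $F$ also governs the tail of runs that are not radial, provided that the solution lies on a flat face.

**Theorem 18.** *Let $\kappa_0$ be arbitrary, let $\kappa_1=\Theta+du$ with $d>0$ and $\|u\|=1$, and let the parameters be constant. Suppose that one of the following holds:*

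*(i) $\Theta\in\operatorname{int}C$, and $Q$ coincides near $T\Theta$ with a half-space with unit outer normal $\zeta$;*

*(ii) $T\Theta\in\operatorname{int}Q$, and $C$ coincides near $\Theta$ with a half-space.*

*Put $\sigma=\tau\|T^*\zeta\|^2$ in (i) and $\sigma=1$ in (ii). Then, for either algorithm and all large $n$, we have $\kappa_n=\Theta+e_nu$, $e_n>0$, and $q_{n+1}=F(q_n)$. In particular, the rate (3) exists if $\alpha=\beta$ or $\gamma=1$.*

*Proof.* In both cases, (21) holds near $\Theta$. The point $\Theta$ is interior to every $H_n$. Indeed, either $r=0$ and $H_n=Y$, or averagedness gives $\|S\upsilon_n-\Theta\|<\|\upsilon_n-\Theta\|$, so that (9) is strict at $\Theta$.

By Lemma 1, $\upsilon_n\to\Theta$. Hence there is $n_1$ such that

$$H_n=\{p:\langle p-\Theta,u\rangle\le h_n\},\qquad h_n\in(0,\infty],\quad n\ge n_1.$$

Choose $t\in(0,d)$ with $\Theta+tu\in H_n$ for all $n<n_1$. If $h_n>t$ for all $n\ge n_1$, then $\Theta+tu$ lies in every $K_n$. This gives $\|\kappa_{n+1}-\kappa_1\|\le d-t$, contradicting $\kappa_n\to\Theta$.

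At the first $n\ge n_1$ with $h_n\le t$, the point $P_{H_n}\kappa_1=\Theta+h_nu$ lies in $H_1\cap\dots\cap H_n$. By (6), it equals $\kappa_{n+1}$. Step (ii) of Theorem 9 keeps all later iterates on the ray, and Step (iii) gives the recurrence. The last assertion follows from Theorem 10. ∎

## 5. Supporting Examples

The computations in this section are exact.

**Example 19.** The test problem of [5, Example 14] has $Y=Y_2=L_2([0,2\pi])$, $T=I$, and

$$C=\Big\{p:\int_0^{2\pi}p(t)\,dt\le1\Big\},\qquad Q=\{p:\|p-\sin\|\le4\}.$$

Let $\kappa_0=\kappa_1\notin Q$ have nonpositive integral, and put $u=(\kappa_1-\sin)/\|\kappa_1-\sin\|$. Then $\sin+ru\in C$ for all $r\ge0$, and $\Theta=\sin+4u$. So the problem is radial with $\sigma=\tau$ for $0<\tau\le1$. If $\kappa_1$ has integral zero, this holds for all $0<\tau<2$.

Two of the five starting points in [5] are $3e^t\sin t$ and $(2t^3-3e^t)\cos t$. Their integrals are

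$$-\tfrac32(e^{2\pi}-1)\qquad\text{and}\qquad24\pi^2-\tfrac32(e^{2\pi}-1).$$

Both are less than $-4\sqrt{2\pi}$, so neither point belongs to $Q$. The theorems of Section 3 therefore apply to both starting points when $\tau\le1$.

**Example 20.** In the same problem, take $\kappa_0=\kappa_1=4\sin$, $\tau=15/8$, and $\gamma=32/35$. Table 1 compares three choices of inertia.

*Table 1: Error ratios of Algorithms 1 and 2.*

| $(\alpha,\beta)$ | $q_2$ | $q_3$ | $q_4$ | $q_5$ | Behavior |
|---|---|---|---|---|---|
| $(0,0)$ | $1/7$ | $1/7$ | $1/7$ | $1/7$ | constant |
| $(5/12,5/12)$ | $1/7$ | $1$ | $1/7$ | $1$ | period two |
| $(5/12,0)$ | $1/7$ | $1/14$ | $22/63$ | $10987/121968$ | converges to no cycle |

To verify the last entry, note that

$$f(q)=\frac1{16}+\frac{(11-2/q)^2}{1008}.$$

The substitution $q=2/(7z+11)$ conjugates $f$ to the map $g$ in (20). The orbit is $-9/7,\ 3/7,\ 17/7,\ -58/77,\dots$. From its second term on, it stays in $[-1,3]$, so no truncation occurs. All cycles there are repelling by Lemma 12. The orbit can therefore converge to a cycle only by landing on it.

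For $z=r/s$ in lowest terms, put $h(z)=\max\{|r|,|s|\}$. A common divisor of $27s^2-11r^2$ and $9s^2+7r^2$ divides $288s^2$ and $32r^2$, so it divides $288$. Hence $h(g(z))\ge7h(z)^2/288>h(z)$ whenever $h(z)\ge42$. Since $h(-58/77)=77$, the orbit is infinite and lands on no cycle.

## 6. Conclusion

On radial problems with constant parameters, the second inertial term raises the degree of the ratio map from at most one to two. With one term, the rate always exists. With two, it exists for almost every triple, comes from a stochastic sequence of ratios on a set of positive measure, and fails to exist on a set of full dimension.

Two questions remain open here. We have not proved the measure and dimension statements in the wider setting of Theorem 18, where the ratio at which the iterates join the ray depends on the earlier part of the run. We have also not determined the full range of effective stepsizes for which stochastic behavior occurs with $\alpha,\beta\in[0,1)$.

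## Abbreviations

CE: Collet-Eckmann

SCFP: Split convex feasibility problem.
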